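\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\loss}{\bigtriangleup}
\newcommand{\closs}{\mathsf{c}_{\loss}}
\newcommand{\fhat}{\widehat f}
\newcommand{\ghat}{\widehat g}
\newcommand{\Chat}{\widehat C}
\newcommand{\Nhat}{\widehat N}
\newcommand{\Bhat}{\widehat B}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sq}{\mathsf{s}}
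\newcommand{\sg}{\mathsf{g}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf A Short Proof of the Learning Rates\\ of Localized Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When data are made of weakly correlated parts, one training example can be worth many. Ciliberto, Bach and Rudi quantified this effect for structured prediction by a learning rate of order $(n|P|)^{-1/4}$ for $n$ examples with $|P|$ parts each. In this work we derive their rate from one inner product with the normal equation of ridge regression and one variance computation, used twice. We also show that their inequality is false as printed, because it omits the label noise. Under the same hypotheses, and for the same estimator and regularization parameter, we prove it with the noise term restored and with constant $\sqrt5$ in place of $12$. The printed inequality follows for noiseless or moderately noisy labels, and whenever the noise estimate used in the original proof is valid.
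\end{abstract}

\section{Introduction}

In structured prediction the outputs are objects such as sequences or images, and each part of the output is often governed by the matching part of the input. It is then natural to pool the parts of all training examples and learn a single local rule. Building on the least-squares approach of \cite{crr}, Ciliberto, Bach and Rudi \cite{cbr} proposed an estimator of this kind. Their main result, \cite[Thm.~4]{cbr}, is an excess risk bound that improves with the number of parts.

The difficulty is that the pooled parts are dependent. The elementary analysis of ridge regression in \cite{mr} exchanges a training point with the test point, and this symmetry is lost here: two training parts may come from the same example, while the test part comes from a new one. Dependent samples have been treated with integral operators \cite{sw,cs}, and the proof in \cite{cbr}, the only one we know of, uses this technique too. It runs through Appendices B--G of that paper. It introduces the regularized population solution, splits the error into three terms, bounds them by resolvent identities, and computes two second moments by enumerating cases.

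In this paper we give: $1)$ a self-contained proof that needs no population solution, no resolvent calculus and no case analysis, and $2)$ a correction of the statement, with counterexamples showing that a correction is necessary. Both come from centering the normal equation at the target function, which isolates the label noise.

\section{Between- \& Within-locality}\label{sec:locality}

We use the model of \cite{cbr}. A random input-output pair $(x,y)$ has parts $x_p$ and $y_p$, possibly overlapping, indexed by a finite set $P$. Input parts are compared by a positive definite kernel $k$, with $\sr=\sup_{x,p}k(x_p,x_p)\in(0,\infty)$. For an independent copy $x'$ of $x$, let
\[
\sC_{p,q}=\EE\,k(x_p,x_q)^2-\EE\,k(x_p,x'_q)^2 .
\]

\begin{assumption}[Between-locality]\label{asm:bl}
The conditional law of $y_p$ given $x$ is $\mu(\cdot\,|\,x_p)$, for a conditional distribution $\mu$ that does not depend on $p$.
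\end{assumption}

\begin{assumption}[Within-locality]\label{asm:wl}
For some distance $d$ on $P$ and some $\gamma\ge0$, we have $|\sC_{p,q}|\le \sr^2e^{-\gamma d(p,q)}$ for all $p,q\in P$.
\end{assumption}

\noindent The overall dependence between input parts is summarized by
\[
\sq=\frac{\sr^2}{|P|}\sum_{p,q\in P}e^{-\gamma d(p,q)},\qquad \sr^2\le\sq\le\sr^2|P| .
\]

\paragraph{Contributions.} We prove the following explicit form of \cite[Thm.~1]{cbr}. The precise statement is Thm.~\ref{thm:main}, and the constants are defined in Secs.~\ref{sec:problem} and~\ref{sec:theory}.

\begin{theorem}[Informal -- Rates, Locality \& Noise]\label{thm:informal}
Under Assumptions~\ref{asm:bl} and~\ref{asm:wl}, the estimator $\fhat$ of \cite{cbr}, trained on at least $n|P|$ parts drawn from $n$ examples, has expected excess risk at most
\[
c_0\left(\frac{\sq}{n|P|}\right)^{1/4},\qquad c_0=3\,\closs\sqrt{\sg^2+\sigma^2},
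\]
where $\closs$ depends on the loss, $\sg$ is the norm of the local target function and $\sigma$ is the noise level.
\end{theorem}

\noindent The noise level is zero for deterministic labels. It is bounded independently of $|P|$ when the output parts are conditionally independent given $x$, as in the graphical model by which \cite{cbr} explains between-locality.

The individual tools are known. Lemma~\ref{lem:comparison} is the comparison inequality of \cite{crr} and \cite[Thm.~9]{cbr}, which we reprove, and Lemma~\ref{lem:variance} abstracts the computation in \cite[Lemmas 14--15]{cbr}. Centering at the target is classical (see \cite[Lemma~1]{mr}), and pairing the normal equation with the error is a form of the basic inequality of penalized least squares \cite{vdg}. The squared kernel is used to compare empirical and population squared errors in \cite{vkl,sj,gcd}, and an operator form of that step appears in the proof of \cite[Thm.~11]{cbr}. Our contribution is their combination in Lemma~\ref{lem:deterministic}, which replaces the operator analysis, together with the corrected statement and the counterexamples.

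\section{Problem Formulation}\label{sec:problem}

Let $X$, $Y$ and $Z$ be the spaces of inputs, labels and predictions. We observe $n$ independent pairs $(x_i,y_i)$ with law $\rho$ on $X\times Y$. The risk of $f:X\to Z$ is $\risk(f)=\EE\,{\loss}(f(x),y|x)$, and $f^*$ denotes a minimizer.

\paragraph{Loss by Parts.} As in \cite[Thm.~4]{cbr}, the parts have uniform weights and the loss is a \emph{structure encoding loss function by parts}. This means that
\begin{equation}\label{eq:self}
{\loss}(z,y|x)=\frac1{|P|}\sum_{p\in P}L_p(z_p,y_p|x_p),\qquad
L_p(\zeta,\eta|\xi)=\scal{\psi(\zeta,\xi,p)}{\varphi(\eta)},
\end{equation}
for bounded maps $\psi,\varphi$ with values in a Hilbert space $\HH$. We set
\[
\closs^2=\sup_{z\in Z,\,x\in X}\ \frac1{|P|}\sum_{p\in P}\|\psi(z_p,x_p,p)\|^2 .
\]
We adopt the usual conventions that Hilbert spaces are real and separable, that all maps are measurable, and that the minima defining $f^*$ and $\fhat$ are attained.

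\section{Algorithm}\label{sec:algorithm}

We recall the estimator of \cite{cbr} for the restriction kernel $((x,p),(x',q))\mapsto k(x_p,x'_q)$.

\paragraph{Auxiliary Dataset.} Draw $m$ pairs $(i_j,p_j)$ uniformly from $\{1,\dots,n\}\times P$, independently of each other and of the data. Let $\xi_j$ and $\eta_j$ be the $p_j$-th parts of $x_{i_j}$ and $y_{i_j}$.

\paragraph{Estimator.} Fix $\lambda>0$. Let $\mathbf K_{jh}=k(\xi_j,\xi_h)$ and $v(\xi)_j=k(\xi_j,\xi)$. The prediction at $x$ is
\begin{equation}\label{eq:estimator}
\fhat(x)\in\argmin_{z\in Z}\sum_{p\in P}\sum_{j=1}^m\alpha_j(x_p)\,L_p(z_p,\eta_j|x_p),
\qquad \alpha(\xi)=(\mathbf K+m\lambda I)^{-1}v(\xi).
\end{equation}

\section{Generalization Properties}\label{sec:theory}

In this section we state the main result and compare it with the original one.

\paragraph{The role of Between-locality.} Put $g^*(\xi)=\int\varphi(\eta)\,d\mu(\eta|\xi)$. By Assumption~\ref{asm:bl}, the residuals
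\begin{equation}\label{eq:residual}
\varepsilon_p=\varphi(y_p)-g^*(x_p)\qquad\text{satisfy}\qquad \EE[\varepsilon_p\,|\,x]=0 .
\end{equation}
Let $\FF$ be the reproducing kernel Hilbert space of $k$. The regularity hypothesis of \cite[Thm.~4]{cbr} is that $g^*$ belongs to $\GG=\HH\otimes\FF$, and we write $\sg=\|g^*\|_\GG$. (In \cite{cbr} the symbols $k$, $g^*$, $\FF$, $\GG$ and $\sg$ carry a bar.)

\paragraph{The role of Noise.} Within-locality concerns only the inputs. The analogue of $\sC_{p,q}$ for the labels is $\sN_{p,q}=\EE\big[k(x_p,x_q)\scal{\varepsilon_p}{\varepsilon_q}\big]$, and we define the \emph{noise level} $\sigma\ge0$ by
\begin{equation}\label{eq:sigma}
\sigma^2=\max\Big\{\frac1{\sr^2|P|}\sum_{p\in P}\sN_{p,p}\,,\ \ \frac1{\sq\,|P|}\sum_{p,q\in P}\sN_{p,q}\Big\}.
\end{equation}
This number is always finite and does not depend on $m$ or $n$, so it adds no hypothesis.

\begin{theorem}[Rates, Locality \& Noise]\label{thm:main}
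Let Assumptions~\ref{asm:bl} and~\ref{asm:wl} hold, let $g^*\in\GG$, and take $\lambda=\big(\sr^2/m+\sq/(|P|n)\big)^{1/2}$. Then, for all $m,n\ge1$,
\begin{equation}\label{eq:main}
\EE\,\risk(\fhat\,)-\risk(f^*)\ \le\ \sqrt5\ \closs\,\sqrt{\sg^2+\sigma^2}\,\left(\frac{\sr^2}{m}+\frac{\sq}{|P|n}\right)^{1/4}.
\end{equation}
\end{theorem}

\noindent The proof is in Appendices~\ref{app:notation}--\ref{app:rates}. Thm.~\ref{thm:informal} follows because $\sr^2/m\le\sq/(|P|n)$ for $m\ge n|P|$, and $2^{1/4}\sqrt5<3$. Under the same hypotheses, \cite[Thm.~4]{cbr} asserts that
\begin{equation}\label{eq:printed}
\EE\,\risk(\fhat\,)-\risk(f^*)\ \le\ 12\ \closs\,\sg\left(\frac{\sr^2}{m}+\frac{\sr^2}{|P|n}+\frac{\sq}{|P|n}\right)^{1/4}.
\end{equation}
We do not prove \eqref{eq:printed} in this generality, since it is false (Sec.~\ref{sec:counter}). The next result gives conditions under which it holds, and conditions under which the gain in $|P|$ is preserved.

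\begin{corollary}\label{cor:cases}
In the setting of Thm.~\ref{thm:main}, let $M=\sup_\eta\|\varphi(\eta)\|$.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:printed} holds if $\sigma\le5\sg$, and in particular if $y$ is a function of $x$.
\item[(ii)] Suppose that, given $x$, each $y_p$ is independent of $y_q$ for all but at most $\ell\ge1$ indices $q$. Then $\sigma^2\le\ell M^2/\sr$. Conditionally independent output parts correspond to $\ell=1$.
\end{enumerate}
\end{corollary}

\begin{example}[Overlapping Windows]
Let the parts be the windows of length $l$ of a sequence, with $d(p,q)=|p-q|$ and $\gamma>0$. Summing a geometric series gives $\sq\le2\sr^2/(1-e^{-\gamma})$. If the output symbols are independent given $x$, then Cor.~\ref{cor:cases} applies with $\ell=2l-1$. For $m\ge n|P|$ the rate is therefore $(n|P|)^{-1/4}$, with a constant that does not depend on the length of the sequence.
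\end{example}

\section{Counterexamples}\label{sec:counter}

One family of problems shows that both the size of the noise and its correlation across parts must enter the bound. Take
\[
Y=Z=\{-1,1\}^P,\qquad \HH=\mathbb R,\qquad \psi(\zeta,\xi,p)=-\zeta,\qquad \varphi(\eta)=\eta,\qquad k\equiv1 .
\]
The loss is an affine function of the Hamming loss, and $\closs=\sr=1$. Fix any input distribution and $\theta\in(0,1)$. Under $\rho_\pm$, let $y=(\omega,\dots,\omega)$, where $\omega$ is a random sign independent of $x$ with mean $\pm\theta$.

Assumption~\ref{asm:bl} holds, with $g^*\equiv\pm\theta$ and $\sg=\theta$. Since $\sC_{p,q}=0$, Assumption~\ref{asm:wl} holds on $P=\{1,\dots,|P|\}$ with $d(p,q)=|p-q|$ and $\gamma=\log3$, which gives $\sq\le2$.

\begin{proposition}\label{prop:lower}
Every algorithm trained on $n$ examples has expected excess risk at least $\theta(1-\theta)^n$ under one of $\rho_+$ and $\rho_-$.
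\end{proposition}

\paragraph{Weak Signal.} Let $|P|=1$, $m=n$ and $\theta=1/(2n)$. The lower bound is at least $\theta/2$, whereas the right-hand side of \eqref{eq:printed} is $12\,\theta\,(3/n)^{1/4}$. Hence \eqref{eq:printed} fails for $n>3\cdot24^4$, for instance for $n=10^6$. There is only one part, so no independence assumption across parts can repair it.

\paragraph{Shared Noise.} Fix $n$ and $\theta=1/2$, take $m=n|P|$, and let $|P|\to\infty$. The lower bound stays equal to $2^{-n-1}$, whereas the right-hand side of \eqref{eq:printed} tends to zero. The same happens if $12\,\closs\sg$ is replaced by any constant independent of $|P|$. Thus Assumptions~\ref{asm:bl} and~\ref{asm:wl} alone guarantee no gain from the number of parts.

\section{Conclusion}

The error of the localized estimator is controlled by two averages over the auxiliary dataset. The variance of the first is what within-locality bounds. The variance of the second is the label noise, which has to be added to the statement of \cite{cbr}. The rate $(n|P|)^{-1/4}$ holds when both inputs and noise decorrelate across parts. We have not tried to optimize the dependence on $\sigma$, since we keep the value of $\lambda$ prescribed in \cite{cbr}.

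\appendix

\section*{\Large Appendix}

Appendices~\ref{app:notation}--\ref{app:rates} contain the whole proof of Thm.~\ref{thm:main}. We bound the excess risk by a regression error (Lemma~\ref{lem:comparison}), bound that error in terms of two sample averages (Lemma~\ref{lem:deterministic}), and bound their variances (Lemma~\ref{lem:variance}). Appendix~\ref{app:noise} proves Cor.~\ref{cor:cases} and Prop.~\ref{prop:lower}, and locates the gap in the original argument.

\section{Notation and Definitions}\label{app:notation}

Let $k_\xi=k(\xi,\cdot)\in\FF$. Tensor products carry the Hilbert--Schmidt norm, so that $\scal{a\otimes b}{a'\otimes b'}=\scal{a}{a'}\scal{b}{b'}$. An element $g\in\GG$ is a Hilbert--Schmidt operator $\FF\to\HH$, with adjoint $g^\top$, identified with the function $g(\xi)=gk_\xi$. Consequently
\begin{equation}\label{eq:reproducing}
\scal{g}{h\otimes k_\xi}=\scal{g(\xi)}{h},\qquad
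\|g(\xi)\|^2=\langle g^\top g,\,k_\xi\otimes k_\xi\rangle,\qquad
\|g^\top g\|\le\|g\|^2 .
\end{equation}
We write $\EE_{x,p}$ for the average over a new input $x$ and an independent uniform $p\in P$, and set $\|g\|_\rho^2=\EE_{x,p}\|g(x_p)\|^2$ and $C=\EE_{x,p}\,k_{x_p}\otimes k_{x_p}$. The two sample averages and the regression estimate are
\[
\Chat=\frac1m\sum_{j=1}^m k_{\xi_j}\otimes k_{\xi_j},\qquad
\Nhat=\frac1m\sum_{j=1}^m\big(\varphi(\eta_j)-g^*(\xi_j)\big)\otimes k_{\xi_j},\qquad
\ghat(\xi)=\sum_{j=1}^m\alpha_j(\xi)\varphi(\eta_j).
\]
Since $\mathbf K$ is symmetric, $\ghat=\sum_jw_j\otimes k_{\xi_j}$, where $w\in\HH^m$ solves $(\mathbf K+m\lambda I)w=(\varphi(\eta_j))_{j=1}^m$. Row $j$ of this system reads $m\lambda w_j=\varphi(\eta_j)-\ghat(\xi_j)$, which gives the normal equation
\begin{equation}\label{eq:normal}
\lambda\ghat=\frac1m\sum_{j=1}^m\big(\varphi(\eta_j)-\ghat(\xi_j)\big)\otimes k_{\xi_j}.
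\end{equation}

\section{Comparison Inequality}

\begin{lemma}\label{lem:comparison}
For every sample, $\risk(\fhat\,)-\risk(f^*)\le2\,\closs\|\ghat-g^*\|_\rho$.
\end{lemma}

\begin{proof}
Let $a(x,p)=\psi(\fhat(x)_p,x_p,p)-\psi(f^*(x)_p,x_p,p)$, so that $\EE_{x,p}\|a(x,p)\|^2\le4\closs^2$. By \eqref{eq:self}, the objective in \eqref{eq:estimator} is $\sum_p\scal{\psi(z_p,x_p,p)}{\ghat(x_p)}$. It is minimized at $\fhat(x)$, so $\sum_p\scal{a(x,p)}{\ghat(x_p)}\le0$. Using \eqref{eq:self} and \eqref{eq:residual},
\[
\risk(\fhat\,)-\risk(f^*)=\EE_{x,p}\scal{a(x,p)}{g^*(x_p)}\le\EE_{x,p}\scal{a(x,p)}{g^*(x_p)-\ghat(x_p)},
\]
and the claim follows by Cauchy--Schwarz.
\end{proof}

\section{Analytical Bound}

\begin{lemma}\label{lem:deterministic}
Let $b=\Nhat/\lambda-g^*$. For every sample,
\[
\|\ghat-g^*\|_\rho^2\ \le\ \|b\|^2\Big(\frac\lambda4+\|\Chat-C\|\Big).
\]
\end{lemma}

\begin{proof}
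Let $D=\ghat-g^*$. Then \eqref{eq:normal} becomes $\frac1m\sum_jD(\xi_j)\otimes k_{\xi_j}=\lambda(b-D)$. Taking the inner product with $D$,
\[
0\ \le\ \frac1m\sum_{j=1}^m\|D(\xi_j)\|^2\ =\ \lambda\scal{D}{b-D}\ \le\ \lambda\|D\|\big(\|b\|-\|D\|\big)\ \le\ \frac\lambda4\|b\|^2 .
\]
This chain also shows that $\|D\|\le\|b\|$. Hence, by \eqref{eq:reproducing},
\[
\|D\|_\rho^2-\frac1m\sum_{j=1}^m\|D(\xi_j)\|^2\ =\ \langle D^\top D,\,C-\Chat\rangle\ \le\ \|b\|^2\,\|\Chat-C\| .
\]
Adding the two bounds proves the lemma.
\end{proof}

\section{Learning Rates}\label{app:rates}

For random vectors in a Hilbert space, write $\Cov(u,u')=\EE\scal{u}{u'}-\scal{\EE u}{\EE u'}$ and $\Var u=\Cov(u,u)$.

\begin{lemma}\label{lem:variance}
Let $u_p=u_p(x,y)$, $p\in P$, be bounded maps into a Hilbert space. Let $\bar u=\frac1{|P|}\sum_pu_p$ and $\widehat u=\frac1m\sum_ju_{p_j}(x_{i_j},y_{i_j})$. Then $\EE\widehat u=\EE\bar u$ and
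\[
\Var\widehat u\ \le\ \frac1{m|P|}\sum_{p\in P}\EE\|u_p\|^2+\frac1{n|P|^2}\sum_{p,q\in P}\Cov(u_p,u_q).
\]
\end{lemma}

\begin{proof}
Given the training set, $\widehat u$ is an average of $m$ i.i.d.\ vectors. Its expected conditional variance is thus at most $\frac1m\EE\|u_{p_1}(x_{i_1},y_{i_1})\|^2$, which is the first term. Its conditional mean is $\frac1n\sum_i\bar u(x_i,y_i)$. This has mean $\EE\bar u$ and variance $\frac1n\Var\bar u$, which is the second term. The law of total variance concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply Lemma~\ref{lem:variance} to $u_p=k_{x_p}\otimes k_{x_p}$. Here $\widehat u=\Chat$, $\EE\bar u=C$, $\|u_p\|\le\sr$ and $\Cov(u_p,u_q)=\sC_{p,q}$. Assumption~\ref{asm:wl} gives
\[
\EE\|\Chat-C\|^2\le\frac{\sr^2}m+\frac{\sq}{|P|n}=\lambda^2,\qquad\text{hence}\qquad\EE\|\Chat-C\|\le\lambda .
\]
Apply it next to $u_p=\varepsilon_p\otimes k_{x_p}$. Here $\widehat u=\Nhat$, $\EE u_p=0$ by \eqref{eq:residual}, and $\EE\scal{u_p}{u_q}=\sN_{p,q}$. So $\EE\Nhat=0$, and \eqref{eq:sigma} gives
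\begin{equation}\label{eq:noise}
\EE\|\Nhat\|^2\le\sigma^2\lambda^2,\qquad\text{hence}\qquad\EE\|b\|^2=\sg^2+\lambda^{-2}\,\EE\|\Nhat\|^2\le\sg^2+\sigma^2 .
\end{equation}
By Lemmas~\ref{lem:comparison} and~\ref{lem:deterministic} and Cauchy--Schwarz,
\[
\EE\,\risk(\fhat\,)-\risk(f^*)\le2\,\closs\big(\EE\|b\|^2\big)^{1/2}\Big(\frac\lambda4+\EE\|\Chat-C\|\Big)^{1/2}\le\closs\sqrt{\sg^2+\sigma^2}\,\sqrt{5\lambda},
\]
which is \eqref{eq:main}.
\end{proof}

\section{Additional Details on the Noise Term}\label{app:noise}

\begin{proof}[Proof of Cor.~\ref{cor:cases}]
(i) If $\sigma\le5\sg$, then $5(\sg^2+\sigma^2)\le130\,\sg^2\le(12\,\sg)^2$. If $y$ is a function of $x$, then $\varepsilon_p=0$ almost surely by \eqref{eq:residual}, so $\sigma=0$.

(ii) By \eqref{eq:residual}, $\EE\|\varepsilon_p\|^2\le\EE\|\varphi(y_p)\|^2\le M^2$. Since $|k(x_p,x_q)|\le\sr$, we get $|\sN_{p,q}|\le\sr M^2$. Moreover $\sN_{p,q}=0$ when $y_p$ and $y_q$ are independent given $x$. The two entries in \eqref{eq:sigma} are therefore at most $M^2/\sr$ and $\ell\,\sr M^2/\sq\le\ell M^2/\sr$.
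\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
We use Le Cam's two-point argument. For a predictor $f$, let $t=\EE_{x,p}f(x)_p\in[-1,1]$. Its excess risk under $\rho_\pm$ is $\theta(1\mp t)\ge0$, so its two excess risks add up to $2\theta$.

Couple the two learning problems by giving them the same inputs and the same algorithmic randomness. Independently for each example, with probability $\theta$ set $\omega=+1$ under $\rho_+$ and $\omega=-1$ under $\rho_-$; otherwise use one fair random sign for both. With probability $(1-\theta)^n$ the two training sets coincide, and then so do the two predictors. The two expected excess risks thus add up to at least $2\theta(1-\theta)^n$.
\end{proof}

\begin{remark}[The Gap in the Original Argument]
Let $\Bhat=\frac1m\sum_j\varphi(\eta_j)\otimes k_{\xi_j}$ and $B=\EE\Bhat$. The proof in \cite{cbr} relies on the estimate
\begin{equation}\label{eq:gap}
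\EE\|\Bhat-B\|^2\le\sg^2\lambda^2 .
\end{equation}
To reach it, Lemma~18 there replaces $\EE[\scal{\varphi(y_p)}{\varphi(y_q)}|\,x]$ by the inner product of the conditional means, which drops $\sN_{p,q}$. The proof of Thm.~20 there also omits the noise from the term of order $1/m$.

In fact $\Bhat-B=\Nhat+g^*(\Chat-C)$, with $g^*$ acting as an operator. Given the inputs and the sampled indices, the first term has mean zero and the second is fixed. Therefore
\[
\EE\|\Bhat-B\|^2=\EE\|\Nhat\|^2+\EE\|g^*(\Chat-C)\|^2 .
\]
So whenever \eqref{eq:gap} is true, \eqref{eq:noise} holds with $\sg$ in place of $\sigma$. Our proof then yields the printed bound \eqref{eq:printed}, with $\sqrt{10}$ in place of $12$.
\end{remark}

\end{document}
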